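# SEQUENTIAL SELECTION OF EXPERIMENTS WITH FINITE MEMORY

Claude

*Autonomous unpublished manuscript*

## 0. Summary.

Gray [8] proved that selection, stopping and terminal action rules lose nothing by being based on a sequence $\{T_j\}$ of statistics which is both parameter sufficient and policy sufficient. Here each $T_j$ is allowed only $W$ values. We keep policy sufficiency, give up parameter sufficiency, and ask which risks remain attainable in $n$ steps.

The main results, stated informally, follow. In the first two, the model is regular and may be a controlled Markov process, and the parameter ranges over an $n^{-1/2}$-neighborhood of a given point. The loss is any continuous function of the terminal action and of the frequencies of the experiments.

**Theorem.** *If $n^{k/2}\ll W\ll n^{(k+1)/2}$, the limiting risk functions of $W$-state policies are exactly those of a Gaussian selection problem in which memory is unlimited, but at each instant the statistician may observe only $k$ linear functions of the score, of his own choosing.*

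**Theorem.** *The $W$-state policies are asymptotically essentially complete if $W\gg n^{r/2}$, and are not if $W\ll n^{r/2}$. For independent sampling, $r$ is the largest rank of the information matrix of one experiment. For a controlled process, it is the largest rank of the information along an extreme stationary regime.*

The third result is not local.

**Theorem.** *For the two armed bandit with arbitrary unknown payoff probabilities, the minimax regret with $W$ states has exact order $\max(n^{1/2},\,n^{2/3}W^{-1/3})$ whenever $W$ is at least a fixed power of $n$. It is asymptotic to the minimax regret with unlimited memory as soon as $W/n^{1/2}\to\infty$.*

## 1. Introduction.

Sequential sufficiency is meant to tell the experimenter what must be remembered. Bahadur [2] treated a fixed sequence of experiments, and Gray [8] treated their sequential selection. The statistics so obtained are large: Gray's statistic for the two armed bandit has on the order of $n^3$ values. The exact theory does not say how much of this is needed, or what becomes of a decision problem when less is kept.

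We show that a restriction on memory turns the problem into another problem of sequential selection. Each $\frac12\log_2 n$ bits buys the right to watch one more direction of the score, and a fraction of that amount buys nothing. This holds for testing, ranking, stopping and allocation problems simultaneously.

Robbins [16] introduced the two armed bandit with finite memory. Cover [6] showed that, when a clock is available, bounded memory suffices for the optimal long run proportion of successes. That criterion does not measure regret at a finite horizon. Without a restriction on memory, the minimax regret has order $n^{1/2}$ (Vogel [18]). Later work on finite memory is surveyed in [3].

Hayashi and Tan [10] found that an approximately sufficient statistic for $d$ parameters can be stored in $\frac d2\log_2 n$ bits, when it is computed from the whole sample. Braverman, Garg and Woodruff [4] proved that polynomially many states are needed to detect a bias of order $n^{-1/2}$ in one pass through $n$ coin tosses. Braverman, Garg and Zamir [5] located the transition from logarithmic to polynomial numbers of states at bias $n^{-1/3}$.

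The closest work is that of Wu, Wang and Deng [19], who determine up to constant factors the minimax risk for estimating a normal mean with $W$ states. For $W=n^\alpha$ they bound the trace of the Fisher information in the state by $(4\alpha+o(1))n$. Theorem 2.1 below replaces $4\alpha$ by the integer part of $2\alpha$, in general models with selection. An information bound does not by itself determine error probabilities, stopping costs or regret. These are determined by Theorem 2.2, our principal result.

Gaussian limits for adaptive experiments with unlimited memory are developed by Hirano and Porter [11], Kuang and Wager [14] and Adusumilli [1]. They correspond to the case $k=d$ below.

Several tools have antecedents. Lemma 2.1 is a discrete relative of Krylov's occupation estimates [13]. Its exponents occur in the mass moving problems of [15] and [7], which are also treated by potential functions. Lemma 3.1(b) adapts the idea in [5] of recursive amplification without a stack. Modular counters, which appear in the last proof, are used in [19].

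Three matters are left open: the limit problem when $W$ has exactly the order $n^{k/2}$, the constant in the bandit regret when $W=O(n^{1/2})$, and the exact order of that regret when $W$ grows more slowly than every power of $n$.

## 2. Selection with optional stopping.

### 2.1. *Problem.*

At times $j=1,\dots,n$, unless he has stopped, the statistician selects an experiment $E_j$ from a finite set and observes $X_j$. Each observation determines a *position* $\pi(X_j)$ in a finite set, and $X_0$ is fixed. We call $U_j=(\pi(X_{j-1}),E_j)$ the *setting* at time $j$. Given the past and $U_j=u$, the observation $X_j$ has density $f_\theta(x\mid u)$ on a Euclidean space, where $\theta$ lies in an open subset of $R^d$. Independent sampling is the case of one position.

Fix a point $\theta^\circ$. We make three assumptions.

(a) The set $\{x: f_\theta(x\mid u)>0\}$ does not depend on $\theta$.

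(b) Each family $f_\theta(\cdot\mid u)$ is differentiable in quadratic mean at $\theta^\circ$, with score $s_u$ and information matrix $I_u$.

(c) When experiments are selected uniformly at random, the positions form an irreducible Markov chain.

Each $X_j$ is taken to carry an independent uniform coordinate, so that statistics may be randomized.

A sequence of statistics $T_j=T_j(\mathbf X^j,\mathbf E^j)$ is *policy sufficient* (POLS) if, for every $\theta$, the law of $T_{j+1}$ given $(\mathbf X^j,\mathbf E^{j+1})$ depends only on $(T_j,E_{j+1})$. This is the form of the condition given in Theorem 3.3 of [8]. It holds in particular if the sequence is *recursive*, that is, if $T_{j+1}$ is a function of $(T_j,E_{j+1},X_{j+1})$.

A *$W$-state policy* consists of randomized selection, stopping and terminal action rules based on a POLS sequence in which each $T_j$ takes at most $W$ values and determines the position. As in [8], rules and statistics may depend on $j$. An unrestricted policy is one for which $T_j$ is the whole history.

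Let $N\le n$ be the stopping time. For $j>N$ let $X_j,E_j,U_j$ be void, and let $T_j$ take an extra value $\dagger$. Let $\mathfrak F_j$ be generated by $(\mathbf X^j,\mathbf E^j)$. Then, for every $\theta$,

$$\text{the law of }(U_{j+1},T_{j+1})\text{ given }\mathfrak F_j\text{ depends only on }T_j. \tag{1}$$

The terminal action $A$ lies in a compact metric space. Let $Q$ be the vector with coordinates $Q(u)=n^{-1}\#\{j\le N:U_j=u\}$. Write $P_h,E_h$ for probability and expectation at $\theta=\theta^\circ+n^{-1/2}h$.

The *operating characteristic* of a policy is the map sending $h$ to the law of $(A,Q)$ under $P_h$. Operating characteristics *converge* if these laws converge weakly for every $h$. The risks $E_hL(h,A,Q)$ then converge for every loss $L(h,a,q)$ continuous in $(a,q)$.

We next define the limit problem. A *stationary regime* is a probability vector $\nu$ on the settings such that, for each position $z$,

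$$\sum_e\nu(z,e)=\sum_u\nu(u)\,P_0\{\pi(X)=z\mid u\}. \tag{2}$$

These vectors form a polytope $\mathcal V$. Put $I_\nu=\sum_u\nu(u)I_u$. For independent sampling, the extreme points of $\mathcal V$ are the single experiments.

Order symmetric matrices by positive semidefiniteness. For $0\le k\le d$, let $\mathcal K_k$ be the set of pairs $(q,K)$ with a finite representation

$$q=\sum_l\lambda_l\nu_l,\qquad 0\le K\le\sum_l\lambda_lK_l, \tag{3}$$

where $\lambda_l\ge0$, $\sum\lambda_l\le1$, $\nu_l\in\mathcal V$, $0\le K_l\le I_{\nu_l}$ and $\operatorname{rank}K_l\le k$. This set is convex, and it is compact by Carathéodory's theorem.

A *Gaussian $k$-policy* consists of the following objects on a filtered probability space with measure $P_0$:

- a progressively measurable process $(q_t,K_t)\in\mathcal K_k$, $0\le t\le1$;
- a continuous martingale $Y$ in $R^d$, with $Y_0=0$ and $\langle Y\rangle_t=\int_0^tK_s\,ds$;
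- a random action $A$.

We put $Q=\int_0^1q_t\,dt$ and

$$dP_h=\exp\big(h\cdot Y_1-\tfrac12h^\top\langle Y\rangle_1h\big)\,dP_0. \tag{4}$$

By Girsanov's theorem, the statistician observes $dY=K_th\,dt+K_t^{1/2}dB$, with $B$ a Brownian motion, and selects $(q_t,K_t)$ in the light of the entire past. The mixtures in (3) express rapid alternation among choices of a regime and of $k$ linear functions of its score. The value $q_t=0$ means that he is not sampling.

Let $\mathcal G_k$ be the set of operating characteristics of Gaussian $k$-policies. In the *fixed stopping* version of the problem, $N=n$ and each $q_t$ has total mass one.

The letter $c$ denotes positive constants, which may change from line to line.

### 2.2. *Information in a policy sufficient sequence.*

We begin by showing that a martingale with few values can make small steps in only a few directions at once.

**Lemma 2.1.** *Let $T_0,\dots,T_n$ be a Markov chain in which each $T_j$ takes at most $W$ values. Let $V_j=v_j(T_j)$ be a martingale in $R^d$, with increments $\Delta_j$, and let $0\le k<d$. There are orthogonal projections $R_j$ of rank $k$, with $R_j$ a function of $T_{j-1}$, such that*

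$$\sum_{j=1}^nE|\Delta_j-R_j\Delta_j|\le c\,(nW)^{1/(k+3)}\,(E|V_n|^2)^{1/2}. \tag{5}$$

*The constant depends only on $d$.*

**Proof.** Let $\zeta$ be uniform on $[0,1]^d$. We construct couplings of $\zeta$ with $T_0,T_1,\dots$ in turn, in such a way that $E(\zeta\cdot V_j)$ increases. The first coupling is the independent one.

Suppose $\zeta$ has been coupled with $T_{j-1}$. Condition on a value $T_{j-1}=t$ of probability $p>0$. The conditional density of $\zeta$ is at most $1/p$. Let $\mu$ be its mean, and define the norm

$$\|g\|=E\big(|g\cdot(\zeta-\mu)|\ \big|\ t\big).$$

By John's ellipsoid theorem there are an orthonormal basis $e_1,\dots,e_d$ and numbers $\beta_1\ge\dots\ge\beta_d>0$ such that

$$\|g\|\ge\max_i\beta_i|g\cdot e_i|,\qquad \|e_i\|\le d^{1/2}\beta_i .$$

In particular $\beta_i\le d^{1/2}$. By Markov's inequality, the box on which $|e_i\cdot(\zeta-\mu)|\le2d^{3/2}\beta_i$ for all $i$ has conditional probability at least $\frac12$. Its volume is therefore at least $p/2$. Hence $\prod\beta_i\ge cp$, and

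$$\beta_{d-k}\ge c\,p^{1/(k+1)}. \tag{6}$$

On $\{T_{j-1}=t\}$ let $R_j$ project on the span of the last $k$ basis vectors, and write $\Delta_j^\perp=\Delta_j-R_j\Delta_j$. Choose $i\le d-k$ to maximize $E(|e_i\cdot\Delta_j|\mid t)$, and put

$$g=E\big(\Delta_j\operatorname{sgn}(e_i\cdot\Delta_j)\mid t\big).$$

Then $g\cdot e_i\ge d^{-1}E(|\Delta_j^\perp|\mid t)$. By (6),

$$\|g\|\ge c\,p^{1/(k+1)}E(|\Delta_j^\perp|\mid t). \tag{7}$$

Let $a(\zeta)$ and $b(T_j)$ be the variables $\frac12\operatorname{sgn}(g\cdot(\zeta-\mu))$ and $\frac12\operatorname{sgn}(e_i\cdot\Delta_j)$, each centered at its conditional mean. Both are bounded by one. Given $t$, assign to $(\zeta,T_j)$ the density $1+ab$ relative to the product of their conditional laws. This preserves both conditional laws. Since $E(\Delta_j\mid t)=0$, it gives

$$E(\zeta\cdot\Delta_j\mid t)=E(a\zeta\mid t)\cdot E(b\Delta_j\mid t)=\tfrac14\|g\|.$$

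Averaging over $t$ defines the coupling with $T_j$.

The total increase of $E(\zeta\cdot V_j)$ is at most $2d^{1/2}E|V_n|$. Let $p_j$ denote the probability of the realized value of $T_{j-1}$. By (7),

$$\sum_jE\big(p_j^{1/(k+1)}|\Delta_j^\perp|\big)\le c\,E|V_n|.$$

For $\eta>0$, the events $\{p_j\ge\eta\}$ therefore contribute at most $c\eta^{-1/(k+1)}E|V_n|$ to the left side of (5). Also $P\{p_j<\eta\}\le W\eta$ and $\sum E|\Delta_j|^2\le E|V_n|^2$. By the Schwarz inequality, the events $\{p_j<\eta\}$ contribute at most $(nW\eta\,E|V_n|^2)^{1/2}$. Take $\eta=(nW)^{-(k+1)/(k+3)}$. ∎

Put $s_j=s_{U_j}(X_j)$ for $j\le N$, and $s_j=0$ afterwards. Define

$$S=n^{-1/2}\sum_{j=1}^ns_j,\qquad Z=E_0(S\mid T_n),\qquad J=E_0ZZ^\top .$$

Thus $J$ is the Fisher information about $h$ contained in $T_n$.

**Theorem 2.1.** *If $W_n=o(n^{(k+1)/2})$, the distance from $(E_0Q,J)$ to $\mathcal K_k$ tends to zero, uniformly over $W_n$-state policies and initial positions. For $k=d$ the same is true of unrestricted policies.*

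**Proof.** The pairs $(E_0Q,J)$ are bounded. It suffices to take a sequence of policies along which they converge, to $(q,J_\infty)$ say, and to show that this limit lies in $\mathcal K_k$. All expectations are under $P_0$.

Fix a symmetric matrix $H$ and an integer $m$. Cut time into groups of $m$ steps, the last possibly shorter. Let $D_i$ be the contribution of group $i$ to $S$. Let $m\nu_i$ be the expected vector of counts of the settings in group $i$, given the past at its start. Then $D_i$ has conditional mean zero and conditional covariance $(m/n)I_{\nu_i}$, and $EQ=(m/n)\sum E\nu_i$.

Let $V_i$ be the expectation of $HZ$ given the past at the end of group $i$. By (1) it is a function of the state at that time. Take $R_i$ and $\Delta_i^\perp$ from Lemma 2.1. If $k=d$, take $R_i$ to be the identity. We have

$$\operatorname{tr}(HJH)=E(HZ\cdot HS)=\sum_iE(\Delta_i\cdot R_iHD_i)+\sum_iE(\Delta_i^\perp\cdot HD_i).$$

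Let $\sigma_k$ denote the sum of the $k$ largest eigenvalues. Apply $x\cdot y\le\frac12|x|^2+\frac12|y|^2$ in the first sum, and use $\sum E|\Delta_i|^2\le\operatorname{tr}(HJH)$. This gives

$$\operatorname{tr}(HJH)\le\frac mn\sum_iE\,\sigma_k(HI_{\nu_i}H)+2\sum_iE|\Delta_i^\perp||HD_i|. \tag{8}$$

For any $M>0$, the last sum is at most

$$Mn^{-1/2}\sum_iE|\Delta_i^\perp|+c\Big(\sum_iE|HD_i|^2\,1\{n^{1/2}|HD_i|>M\}\Big)^{1/2}.$$

The first term tends to zero by (5), because $(n(W_n+1))^{1/(k+3)}=o(n^{1/2})$. For fixed $m$ the variables $n|D_i|^2$ are uniformly integrable, so the second term is uniformly small when $M$ is large. Hence the last sum in (8) tends to zero.

The vector $\nu_i$ has mass at most one. It satisfies each equation (2) with error at most $1/m$, since within a group the numbers of arrivals at and departures from a position differ by at most one. By compactness, $\nu_i$ is within $\varepsilon_m$ of some $\lambda\nu$ with $0\le\lambda\le1$ and $\nu\in\mathcal V$, where $\varepsilon_m\to0$.

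For such $\lambda,\nu$, let $\Pi$ project on $k$ leading eigenvectors of $I_\nu^{1/2}H^2I_\nu^{1/2}$, and put $K=\lambda I_\nu^{1/2}\Pi I_\nu^{1/2}$. Then $(\lambda\nu,K)\in\mathcal K_k$ and $\sigma_k(HI_{\lambda\nu}H)=\operatorname{tr}(H^2K)$. Average these pairs as in (8), and let first $n$ and then $m$ tend to infinity. Since $\mathcal K_k$ is compact and convex, we obtain a $K$ with

$$(q,K)\in\mathcal K_k,\qquad\operatorname{tr}(H^2J_\infty)\le\operatorname{tr}(H^2K).$$

Here $H^2$ is an arbitrary positive semidefinite matrix. Consequently no hyperplane strictly separates $J_\infty$ from the closed convex set of symmetric matrices dominated by some $K$ with $(q,K)\in\mathcal K_k$. So $J_\infty$ belongs to that set. Since $J_\infty\ge0$, we conclude that $(q,J_\infty)\in\mathcal K_k$. ∎

The proof uses only (1), the number of states, and the conditional laws of the observations. These persist after conditioning on an event of $\mathfrak F_t$ on which $T_t$ is constant. The theorem therefore also applies, uniformly, to the part of the process following time $t$.

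### 2.3. *Limits of rules based on $\{T_j\}$.*

Two approximation lemmas are needed. Let $s_u^*$ be $s_u1\{|s_u|\le n^{1/4}\}$ minus its mean, and define $s_j^*$ accordingly. For an interval $\Gamma$ of times put

$$\Lambda_\Gamma=\prod_{j\in\Gamma,\ j\le N}\frac{f_{\theta^\circ+n^{-1/2}h}(X_j\mid U_j)}{f_{\theta^\circ}(X_j\mid U_j)},\qquad\Lambda_\Gamma^*=\prod_{j\in\Gamma}(1+n^{-1/2}h\cdot s_j^*).$$

**Lemma 2.2.** *Uniformly over policies, intervals and bounded sets of $h,h'$,*

$$E_0|\Lambda_\Gamma-\Lambda_\Gamma^*|\to0,\qquad E_0(\Lambda_\Gamma^*-1)^2\le c|\Gamma|/n,$$

*and the total variation distance between $P_h$ and $P_{h'}$ is at most $c|h-h'|+o(1)$. In particular, the likelihood ratios are uniformly integrable, and $P_h$ is contiguous to $P_0$.*

**Proof.** Suppose two systems of population densities are within squared Hellinger distance $\varepsilon$ at every step and setting. Under any policy, the resulting joint laws are within squared Hellinger distance $n\varepsilon$. Indeed, successive conditioning bounds their affinity below by $(1-\varepsilon/2)^n$. Together with (b), this gives the bound on total variation.

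For large $n$, $f_{\theta^\circ}(1+n^{-1/2}h\cdot s_u^*)$ is a density. We have $s_u^*\to s_u$ in mean square and $n^{-1/2}\sup|s_u^*|\to0$. Expanding the square root and using (b), we find that this density is within squared Hellinger distance $o(1/n)$ of $f_{\theta^\circ+n^{-1/2}h}$. This proves the first assertion. The second follows from $E_0(\Lambda_\Gamma^*)^2\le(1+c/n)^{|\Gamma|}$. ∎

A *simple $k$-policy* has finitely many stages $i=1,\dots,b$. At stage $i$ a pair $(q_i,K_i)$ is drawn from a finite subset of $\mathcal K_k$, and

$$y_i\sim\mathfrak N(K_ih/b,\ K_i/b)$$

is observed. At the end an action is drawn from a finite set, and $Q=\sum q_i/b$. Each draw depends only on the earlier pairs and on the cells containing the earlier $y_i$, in a fixed finite partition of $R^d$ into rectangles. The first pair is nonrandom, and $q_1$ has mass one.

We require that no face of a rectangle lie in a coordinate hyperplane. Each coordinate of $y_i$ is either a nondegenerate normal variable or zero, so the faces have probability zero.

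**Lemma 2.3.** *Every member of $\mathcal G_k$ is a limit, uniformly on bounded sets of $h$, of operating characteristics of simple $k$-policies.*

**Proof.** On an extension of the space, write $Y=\int K^{1/2}dB$ under $P_0$. Divide $[0,1]$ into $b$ equal intervals. On each interval after the first, replace $(q_t,K_t)$ by its average over the preceding interval, rounded to a finite net of $\mathcal K_k$. On the first use a fixed pair. Replace $Y$ by the corresponding stochastic integral, and round $A$ to a finite net.

As $b\to\infty$ and the nets are refined, $(A,Q,Y_1,\langle Y\rangle_1)$ converges in $P_0$-probability to its original value. The densities (4) have bounded second moments for bounded $h$. They therefore converge in $L^1$, uniformly for such $h$.

Now fix $b$, and let $y_i$ be the increments of the new martingale. Under $P_0$, given the pairs up to stage $i$ and the earlier increments, $y_i$ is $\mathfrak N(0,K_i/b)$. Use as selection and terminal rules the conditional laws, under $P_0$, of each pair and of $A$ given the preceding pairs and increments. These rules reproduce the joint law under $P_0$, and hence, by (4), under every $P_h$.

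Finally, replace these conditional probabilities by their conditional expectations given the preceding pairs and cells. Along a refining sequence of partitions generating the Borel sets, they converge in $L^1(P_0)$. The joint laws under $P_0$ then converge in total variation. The bound on the second moment of (4) transfers this convergence to $P_h$, uniformly for bounded $h$. ∎

We shall also use an elementary fact, in which $K'^{+}$ denotes the Moore–Penrose inverse. If $0\le K\le K'$ and $y\sim\mathfrak N(K'h,K')$, then

$$KK'^{+}y+\xi\sim\mathfrak N(Kh,K), \tag{9}$$

where $\xi$ is an independent $\mathfrak N(0,K-KK'^{+}K)$ variable.

We now come to the principal theorem.

**Theorem 2.2.** *Let $0\le k\le d$.*

(i) *If $W_n=o(n^{(k+1)/2})$, every sequence of $W_n$-state policies has a subsequence whose operating characteristics converge to a member of $\mathcal G_k$. For $k=d$ this holds for unrestricted policies.*

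(ii) *If $W_n/n^{k/2}\to\infty$, every member of $\mathcal G_k$ is the limit of the operating characteristics of $W_n$-state policies based on recursive statistics.*

*Both statements also hold with fixed stopping.*

**Proof of (i).** The likelihood ratio of the full data carries every coordinate of the score. We work instead with the likelihood ratio of the memory, inspected at widely separated times. Expectations are under $P_0$ unless otherwise marked.

*The skeleton.* Choose $b=b_n\to\infty$ so slowly that $n/b\to\infty$ and, if the policies are restricted, $W_n=o((n/b)^{(k+1)/2})$. By Lemma 2.2 we may also require that $b\sup_\Gamma E|\Lambda_\Gamma-\Lambda_\Gamma^*|\to0$ for every $h$. Put

$$t_i=\lfloor in/b\rfloor,\qquad\Gamma_i=(t_{i-1},t_i],\qquad\Xi_i=(N\wedge t_i,\ T_{N\wedge t_i}).$$

For every $\theta$, $\{\Xi_i\}$ is a Markov chain relative to $\{\mathfrak F_{t_i}\}$. The action is drawn from a law which depends only on $\Xi_b$.

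Let $D_i$ and $D_i^*$ be $n^{-1/2}$ times the sums of $s_j$ and $s_j^*$ over $\Gamma_i$. Put

$$Z_i=E(D_i\mid\Xi_{i-1},\Xi_i),\qquad Z_i^*=E(D_i^*\mid\Xi_{i-1},\Xi_i).$$

By the Markov property, these are martingale differences for the filtration of the chain. Their conditional second moments are at most $c/b$.

Orthogonality and Rosenthal's inequality [9, Theorem 2.12] give

$$\sum_iE|D_i-D_i^*|^2\to0,\qquad\sum_iE|D_i^*|^4\le c(b^{-1}+n^{-1/2}). \tag{10}$$

By Jensen's inequality the same bounds hold for $Z_i,Z_i^*$. Thus both $\{D_i\}$ and $\{Z_i\}$ satisfy the Lindeberg condition, and $E\max_i|D_i|^2\to0$. A second use of Rosenthal's inequality bounds the fourth moments of the partial sums of $Z_i^*$. Hence the squared norms of the partial sums of $Z_i$ are uniformly integrable.

*The covariances.* Let $q_i$ be the expected contribution of $\Gamma_i$ to $Q$, given $\mathfrak F_{t_{i-1}}$. By (1), it is a function of $\Xi_{i-1}$. The difference $Q-\sum q_i$ is a sum of $b$ martingale differences of size $O(1/b)$, so

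$$Q-\sum_iq_i\to0\quad\text{in probability}. \tag{11}$$

Put $\tilde Z_i=E(D_i\mid\Xi_{i-1},T_{t_i})$. Let $C_i$ and $\tilde C_i$ be the covariances of $Z_i$ and $\tilde Z_i$ given $\Xi_{i-1}$. Theorem 2.1, applied conditionally on $\Xi_{i-1}$, shows that

$$\operatorname{dist}\big(b(q_i,\tilde C_i),\ \mathcal K_k\big)\to0\quad\text{uniformly}. \tag{12}$$

The variables $Z_i$ and $\tilde Z_i$ agree outside the event $F_i=\{t_{i-1}\le N<t_i\}$, which is determined by $\Xi_i$. Therefore

$$C_i\le\tilde C_i+E(Z_iZ_i^\top1_{F_i}\mid\Xi_{i-1}). \tag{13}$$

The $F_i$ are disjoint. The last terms in (13) thus have total expected trace at most $\sum E|D_i|^21_{F_i}\le E\max|D_i|^2$, which tends to zero.

*The limit.* Form the partial sums, over $i\le bt$, of $Z_i$, $C_i$, $\tilde C_i$ and $q_i$. The last three have steps $O(1/b)$, so they are tight and have Lipschitz limits. The first is then tight by [12, Theorem VI.4.13], and its limits are continuous by the Lindeberg condition. Pass to a subsequence along which these four processes and $A$ converge jointly in law, to $(Y,C,\tilde C,\bar Q,A)$.

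By the uniform integrability noted above, $Y$ and $YY^\top-C$ are martingales in the filtration generated by $(Y,C,\bar Q)$. Hence $C=\langle Y\rangle$.

By (12) and convexity, the increment of $(\bar Q,\tilde C)$ over any interval $[s,t]$ lies in $(t-s)\mathcal K_k$. By (13), $0\le C_t-C_s\le\tilde C_t-\tilde C_s$. So the increment of $(\bar Q,C)$ also lies in $(t-s)\mathcal K_k$. Let $(q_t,K_t)$ be the left derivative of $(\bar Q,C)$, assigned a fixed value in $\mathcal K_k$ where it does not exist. We have obtained a Gaussian $k$-policy. With fixed stopping, $q_t$ has mass one.

*The likelihood ratio.* Fix $h$. Since $\{\Xi_i\}$ is Markov relative to $\{\mathfrak F_{t_i}\}$ under both $P_h$ and $P_0$, its likelihood ratio is

$$\ell=\prod_i\ell_i,\qquad\ell_i=E(\Lambda_{\Gamma_i}\mid\Xi_{i-1},\Xi_i).$$

This is also the likelihood ratio of the chain together with $A$. It is a conditional expectation of the full likelihood ratio, and so is uniformly integrable.

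Write $\Lambda^*_{\Gamma_i}=1+h\cdot D_i^*+r_i$, where

$$r_i=\sum_{j\in\Gamma_i}\big(\Lambda^*_{(t_{i-1},\,j-1]}-1\big)\,n^{-1/2}h\cdot s_j^* .$$

Then $E(r_i\mid\mathfrak F_{t_{i-1}})=0$, and $Er_i^2\le c/b^2$ by Lemma 2.2. It follows that

$$\ell_i-1=h\cdot Z_i^*+\bar r_i+\epsilon_i .$$

Here the $\bar r_i=E(r_i\mid\Xi_{i-1},\Xi_i)$ are martingale differences with $\sum E\bar r_i^2\le c/b$, and $\sum E|\epsilon_i|\to0$ by the choice of $b$.

Using (10), we find that $\max|\ell_i-1|\to0$ in probability, and that

$$\sum(\ell_i-1)=h\cdot\sum Z_i+o_P(1),\qquad\sum(\ell_i-1)^2=\sum(h\cdot Z_i)^2+o_P(1).$$

By the Lindeberg condition, the last sum is $h^\top(\sum C_i)h+o_P(1)$; see [9, Theorem 2.23]. Consequently

$$\log\ell=h\cdot\sum Z_i-\tfrac12h^\top\Big(\sum C_i\Big)h+o_P(1).$$

For every continuous $g$, (11), contiguity and uniform integrability now yield

$$E_hg(A,Q)=E\Big[\ell\,g\Big(A,\sum q_i\Big)\Big]+o(1)\ \longrightarrow\ E\Big[e^{h\cdot Y_1-\frac12h^\top\langle Y\rangle_1h}\,g(A,\bar Q_1)\Big].$$

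The subsequence did not depend on $h$. This proves (i).

**Proof of (ii).** By Lemma 2.2 it is enough to obtain convergence at rational $h$. By Lemma 2.3 and a diagonal argument, it is then enough to imitate one simple policy.

The memory holds the current position and the finite record of past pairs and cells. Suppose a stage calls for $(q,K)$, represented as in (3). For each $l$ we make a *run* of $\lfloor n\lambda_l/b\rfloor$ steps. The record and the time $j$ determine which run is in progress.

During run $l$ the frequencies of the settings are made to converge to $\nu_l$, as follows. Consider the rule which, at position $z$, selects $e$ with probability proportional to $\nu_l(z,e)$. By (2), $\nu_l$ is a mixture of the stationary laws of the recurrent classes of this rule. Give each class its share of the run, using this rule inside the class and uniform selection outside it. By (c) the class is entered within $O_P(1)$ steps, and the ergodic theorem applies.

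Let $D$ be $n^{-1/2}$ times the sum of the scores in the run. Under $P_0$, the martingale central limit theorem gives $D\to\mathfrak N(0,\lambda_lI_{\nu_l}/b)$. By Lemma 2.2, the log likelihood ratio of the run is $h\cdot D-\lambda_lh^\top I_{\nu_l}h/(2b)+o_P(1)$. Le Cam's third lemma [17] shows that, under $P_h$ and from any starting position,

$$D\to\mathfrak N(\lambda_lI_{\nu_l}h/b,\ \lambda_lI_{\nu_l}/b).$$

By (9), $K_lI_{\nu_l}^+D$ plus independent noise converges to $\mathfrak N(\lambda_lK_lh/b,\lambda_lK_l/b)$. Add these variables over $l$ and apply (9) again. The result converges to $\mathfrak N(Kh/b,K/b)$, as the stage requires.

It remains to compute $K_lI_{\nu_l}^+D$ with few states. The summands $K_lI_{\nu_l}^+s_j$ lie in a fixed space of dimension at most $k$. Round their coordinates in this space randomly, without bias, to multiples of $\eta$. Keep the running sum, and freeze it if its norm is about to exceed $n^{1/2}/\eta$. This counter has $O((n^{1/2}\eta^{-2})^k)$ states.

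Let $\eta=\eta_n\to0$. After normalization, the rounding error is $O_P(\eta)$. The probability of freezing tends to zero, by Doob's inequality and contiguity. At the end of the run, store the normalized sum to accuracy $\eta$, which takes $O(\eta^{-2k})$ states, and reuse the counter.

The number of runs is bounded. The total number of states is therefore at most $c\eta^{-c}n^{k/2}$, which is at most $W_n$ if $\eta_n\to0$ slowly enough. Since the faces of the cells have limiting probability zero, induction on the stages shows that the law of the record converges to its law under the simple policy. The law of $(A,Q)$ converges with it.

We stop after the last stage. With fixed stopping, the $O(1)$ unused steps are filled arbitrarily. ∎

**Example.** *Vector observations.* Suppose there is one experiment, which yields a normal vector with mean $\theta$ and identity covariance. Then $\mathcal K_k$ consists of the $(q,K)$ with $0\le q\le1$, with all eigenvalues of $K$ in $[0,q]$, and with $\operatorname{tr}K\le kq$.

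For $n^{1/2}\ll W\ll n$, a statistician who sees every $X_j$ thus faces the limit problem of one who has perfect memory, but must choose a unit vector $a_j$ in advance and sees only $a_j\cdot X_j$. Limited memory has created a selection problem where there was none.

### 2.4. *Essential completeness of rules based on $\{T_j\}$.*

Call the $W_n$-state policies *asymptotically essentially complete* if the following holds for every compact action space and every loss continuous in $(a,q)$. For each sequence of unrestricted policies, with risks $R_n(h)$, there are $W_n$-state policies whose risks $R'_n(h)$ satisfy $\limsup[R'_n(h)-R_n(h)]\le0$ for all $h$.

Let $r$ be the largest rank of $I_\nu$ over the extreme points $\nu$ of $\mathcal V$, and assume $r\ge1$.

**Theorem 2.3.** *The $W_n$-state policies are asymptotically essentially complete if $W_n/n^{r/2}\to\infty$. They are not if $W_n/n^{r/2}\to0$.*

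**Proof.** Every pair $(\nu,I_\nu)$ is a mixture of such pairs with $\nu$ extreme. Hence $\mathcal K_r=\mathcal K_d$ and $\mathcal G_r=\mathcal G_d$.

Suppose $W_n/n^{r/2}\to\infty$, and metrize convergence of operating characteristics at rational $h$. Consider the distance from the $n$th given policy to the set of $W_n$-state policies. By the two parts of Theorem 2.2, every subsequence has a further subsequence along which this distance tends to zero. So the distance tends to zero. Lemma 2.2 extends the approximation to all $h$, which proves the first assertion.

For the second, take an extreme $\nu$ with $I_\nu$ of rank $r$. Let $h^0=0$, and let $h^1,\dots,h^d$ be the coordinate vectors. The action is a probability vector on these $d+1$ points. At $h^i$ the loss is the squared distance from the action to the $i$th vertex. At one further point $h^*$ the loss is $|q-\nu|$, and elsewhere it is zero.

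Consider the Gaussian policy which always uses $(\nu,I_\nu)$ and reports the posterior for the uniform prior on $h^0,\dots,h^d$. By Theorem 2.2(ii), it is a limit of actual policies. If policies with $o(n^{r/2})$ states did as well, Theorem 2.2(i) would give a Gaussian $(r-1)$-policy with no larger risk at any $h$.

The loss at $h^*$ forces $Q=\nu$ almost surely. By convexity, $(\nu,\langle Y\rangle_1)\in\mathcal K_{r-1}$. Since $\nu$ is extreme, (3) gives $\langle Y\rangle_1\le I_\nu$ and $\operatorname{tr}(I_\nu^+\langle Y\rangle_1)\le r-1$. In particular $\langle Y\rangle_1\ne I_\nu$.

Adjoin a variable $Y'$ which, under $P_0$ and given everything else, is $\mathfrak N(0,I_\nu-\langle Y\rangle_1)$. Put $Y^*=Y_1+Y'$. The densities $\exp(h\cdot Y^*-\frac12h^\top I_\nu h)$ extend the measures (4). In the extended experiment, $Y^*$ is sufficient and has law $\mathfrak N(I_\nu h,I_\nu)$.

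The action $A$ attains the Bayes risk of this experiment. It must therefore equal the posterior, which is a one-to-one function of $Y^*$. Thus $Y^*$ is a function of $A$. This is impossible, since $Y^*$ has a nonzero conditional covariance given the original variables. ∎

**Example.** *Bandits and regression designs.* Suppose each experiment depends on $\theta$ through one smooth real function. This is so for Bernoulli arms and for logistic regression on a finite design space. Then $r=1$. Any $W\gg n^{1/2}$ suffices for every local problem, whatever the number of arms or parameters. If $W\ll n^{1/2}$, Theorem 2.2 with $k=0$ shows that the limiting behavior of a policy cannot depend on $h$ at all.

**Example.** *A two state process.* Suppose a Markov chain on $\{0,1\}$ leaves state $z$ with probability $\theta_z\in(0,1)$, and there is no control. The likelihood has the same form as for the two armed bandit, and each $I_u$ has rank one. But $\mathcal V$ is a single point, at which $I_\nu$ has rank two. The threshold is therefore $n$ states rather than $n^{1/2}$. When the process, instead of the statistician, selects the arm, the required number of bits is doubled.

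## 3. The two armed bandit with fixed stopping.

### 3.1. *Problem.*

Two machines pay one unit with unknown probabilities $\theta=(\theta_0,\theta_1)\in[0,1]^2$, and $n$ plays are made. Put $\beta=|\theta_1-\theta_0|$. The *regret* is $\beta$ times the expected number of plays of the inferior machine. Up to a factor of two and an additive function of $\theta$, it is the risk for the gambling loss of [8].

Let $R(n,W)$ be the minimax regret over $W$-state policies, and $R(n,\infty)$ that over all policies. No neighborhood of $\theta$ is known in advance.

In the constructions below, a policy may be described for more than $n$ plays. It is then cut off at time $n$, which can only reduce its regret.

### 3.2. *Tests with few states.*

A *comparison* plays each machine once and names the one that paid more, breaking ties at random. It names the better machine with probability $(1+\beta)/2$. Put

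$$\omega=(1-\beta)/(1+\beta)\le e^{-2\beta}.$$

A *test of strength $G$* is a recursive routine of fixed duration which either names a machine or abstains. For every $\theta$ it must abstain with probability at most $\frac12$, and satisfy

$$P\{\text{inferior machine named}\}=\omega^G\,P\{\text{better machine named}\}.$$

A comparison is a test of strength one.

**Lemma 3.1.** *Suppose there is a test of strength $G$ with duration $\tau$ and $w$ states. For each integer $B\ge1$ there are tests of strength $BG$ with*

(a) *duration $4B^2\tau$ and at most $(2B+1)w$ states;*

(b) *duration at most $8B^3\tau$ and at most $w+4B+2$ states.*

**Proof.** For (a), repeat the given test $4B^2$ times. Its outputs drive a walk which starts at zero, moves by $+1$, $-1$ or $0$, and is absorbed at $\pm B$. Name the machine corresponding to the barrier reached, and abstain if neither is reached. Reflection of paths shows that the two naming probabilities have ratio $\omega^{BG}$.

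Write $\omega^G=e^{-2x}$. By the gambler's ruin formula, the expected number of nonzero steps before absorption is $B\tanh(Bx)/\tanh x\le B^2$. The expected number of repetitions needed is therefore at most $2B^2$. By Markov's inequality, the new test abstains with probability at most $\frac12$.

For (b), replace each repetition by a cycle of $2B-1$ time slots of length $\tau$, one for each interior site. The given test is run only in the slot belonging to the site occupied at the start of the cycle. In the other slots the observations are ignored, and the memory holds the site and one bit saying whether the walk has had its turn.

While the given test is running, the site is known from the time and need not be stored. The numbers of states therefore add. The output has the same law as in (a). ∎

**Corollary.** *Let $\alpha>0$, let $n$ be large, and let $W\ge n^\alpha$. For every power of two $G\le n^{1/2}$ there is a test of strength $G$ with at most $W/14$ states and duration at most $c_\alpha G^2(1+G/W)$.*

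**Proof.** Let $B$ be the largest power of two not exceeding $\varepsilon W$, where $\varepsilon$ is small and depends only on $\alpha$. For large $n$, $B\ge n^{\alpha/2}$. Apply (a) to a comparison, with factor $\min(G,B)$. If $G>B$, reach strength $G$ by at most $1/\alpha$ applications of (b), with factors at most $B$.

The number of states is at most $c(1+1/\alpha)B$. The duration is $8G^2$ if $G\le B$, and otherwise at most $8^{1+1/\alpha}B^2(G/B)^3$. ∎

### 3.3. *Minimax regret of rules based on $\{T_j\}$.*

**Theorem 3.1.** *Put $M=\min\{n^{1/2},(nW)^{1/3}\}$.*

(i) *For all $n$ and $W\le\infty$, $R(n,W)\ge cn/M$.*

(ii) *For each $\alpha>0$, $R(n,W)\le c_\alpha n/M$ whenever $W\ge n^\alpha$.*

(iii) *If $W_n/n^{1/2}\to\infty$, then $R(n,W_n)/R(n,\infty)\to1$.*

**Proof of (i).** Take $\theta=(\frac12-x,\frac12+x)$ with $|x|\le\frac14$. Fix $j<n$, and let $g(x)$ be the probability that $E_{j+1}=1$.

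For $i\le j$, the martingale $V_i=P\{E_{j+1}=1\mid\mathfrak F_i\}$ is a function of $T_i$ and lies in $[0,1]$. The scores $s_i$ with respect to $x$ are bounded by $4$, so

$$|g'(x)|=\Big|\sum_{i\le j}E(\Delta_is_i)\Big|\le4\sum_{i\le j}E|\Delta_i|.$$

The last sum is at most $c(nW)^{1/3}$ by Lemma 2.1 with $d=1$ and $k=0$. It is also at most $n^{1/2}$, by the Schwarz inequality. Thus $|g'|\le c_1M$ for a constant $c_1\ge1$.

At $x=1/(4c_1M)$ we obtain $1-g(x)+g(-x)\ge\frac12$. Summing over $j$, the regrets at $x$ and $-x$ add to at least $xn$.

**Proof of (ii).** We may assume that $n$ is large. Let $G_0$ be the largest power of two not exceeding $M$. The policy passes through phases $s=\log_2G_0,\dots,1,0$. Phase $s$ uses the test of strength $2^{-s}G_0$ from the Corollary. Since $G_0^2\le n$ and $G_0^3\le nW$, this test has duration at most $c_\alpha n4^{-s}$.

A *vote* in phase $s$ consists of $s+5$ repetitions of the test. It goes to the first machine named, and is void if none is named. The phase consists of $s+1$ votes. If all of them go to the same machine, the policy commits itself to that machine for the remaining plays. If no phase ends in commitment, it plays machine $0$ for the remaining plays.

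The current vote needs three states, the verdict of the earlier votes four, and commitment two more. Hence $W$ states suffice. Phase $s$ lasts at most $c_\alpha n3^{-s}$ plays.

Put $x=\beta G_0$. If $x$ is below an absolute constant $x_0$, the regret is at most $n\beta\le x_0n/G_0$. Suppose then that $x\ge x_0$, with $x_0$ large.

A vote in phase $s$ goes to the inferior machine with probability at most $\min\{\frac12,\exp(-2^{1-s}x)\}$. The probability of a wrong commitment is therefore at most

$$\sum_{s\ge0}2^{-s}\exp(-2^{1-s}x)\le c/x.$$

Wrong commitments contribute at most $cn\beta/x=cn/G_0$ to the regret.

Let $s^*=\lceil\log_3x\rceil$. Since $x_0\le x\le G_0$, we have $s^*\le\log_2G_0$. A phase $s\le s^*$, once entered, ends without commitment with probability at most

$$(s+1)\big(2^{-s-5}+\exp(-2^{1-s}x)\big)\le\tfrac14,$$

because $2^{1-s}x\ge x^{1-\log_32}$. Count the plays after phase $0$ as phase $-1$. The expected number of uncommitted plays is at most

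$$c_\alpha n\Big[\sum_{s\ge s^*}3^{-s}+\sum_{s=-1}^{s^*-1}3^{-s}4^{-(s^*-s)}\Big]\le c_\alpha n3^{-s^*}\le c_\alpha n/x.$$

These plays contribute at most $c_\alpha n/G_0$. Since $G_0>M/2$, (ii) follows.

**Proof of (iii).** By (i) and (ii), $\rho=\liminf n^{-1/2}R(n,\infty)$ is positive and finite. It suffices to prove that $\limsup n^{-1/2}R(n,W_n)\le\rho$.

Take nearly minimax policies along a subsequence attaining $\rho$. Apply Theorem 2.2(i) to them, with fixed stopping, $\theta^\circ=(\frac12,\frac12)$ and $k=d=2$. We obtain a Gaussian policy such that

$$|h_1-h_0|\,E_hQ(\text{inferior machine})\le\rho\qquad\text{for all }h. \tag{14}$$

In this limit problem $I_q=4\operatorname{diag}(q(0),q(1))$. We shall imitate the policy near the unknown $\theta$, without ever storing the location of $\theta$ accurately.

Fix a small $\varepsilon>0$. Choose integers $L=L_n\to\infty$ with $L\le\log n$ and $L^6n^{1/2}\le W_n$, and put $g=\lfloor n^{1/2}/L\rfloor$.

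*Screening.* Make up to $t=\lceil\varepsilon^3n\rceil$ comparisons, which drive a walk with barriers at $\pm B$, where $B=\lceil\varepsilon n^{1/2}\rceil$. Commit to the indicated machine upon absorption. This takes $O(n^{1/2})$ states. By Wald's identity, the regret incurred during screening is at most $B$.

The wrong barrier is reached with probability at most $\min\{e^{-2\beta B},e^{-B^2/(2t)}\}$, by the gambler's ruin formula and Hoeffding's maximal inequality. Wrong commitment therefore costs at most

$$n\beta e^{-\beta B}e^{-B^2/(4t)}\le(1+o(1))\,\varepsilon^{-1}e^{-1/(4\varepsilon)}n^{1/2}.$$

If $\beta\ge\varepsilon^{-4}n^{-1/2}$, Chebyshev's inequality bounds the probability of no absorption by $4/(\beta^2t)$. All later uncommitted play then costs at most $4\varepsilon n^{1/2}$. We may thus assume from now on that $\beta<\varepsilon^{-4}n^{-1/2}$.

*A reference value.* Play machine $0$ for $L$ steps, and store the resulting estimate $\hat v\le\frac14$ of $\theta_0(1-\theta_0)$. All later runs have their lengths rounded down to multiples of $g$. In a run of length $m$ we count successes modulo $m/g$. This takes $O(Ln^{1/2})$ states, and determines the success frequency modulo $1/g$.

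Make a run of about $\varepsilon^5n$ plays on machine $0$. These preliminary plays cost at most $(\varepsilon+o(1))n^{1/2}$. Let $\bar\theta$ be the success frequency of this run, rounded down to a multiple of $1/(Lg)$. Store $\bar\theta$ modulo $1/g$, which takes $L$ states.

Put $h=n^{1/2}(\theta_0-\bar\theta,\theta_1-\bar\theta)$. By Chebyshev's inequality there is a compact set $\mathcal C$, depending only on $\varepsilon$, which contains $h$ with probability at least $1-\varepsilon^5$. The exceptional event costs at most $\varepsilon n^{1/2}$.

*Imitation.* By (14) and Lemma 2.3, there is a simple policy with fixed stopping for which the left side of (14) is at most $\rho+\varepsilon$ on $\mathcal C$. Carry out a stage $(q,K)$ of this policy by making a run of length $m\approx nq(e)/b$ on each machine $e$ with $q(e)>0$.

Let $\bar x$ be the success frequency of such a run. The memory determines $\bar x-\bar\theta$ modulo $1/g$, and we take the representative nearest zero. Since $n^{1/2}/g\to\infty$, this is the true difference with probability tending to one, uniformly for $h\in\mathcal C$. Form

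$$n^{1/2}(\bar x-\bar\theta)+\xi,\qquad\xi\sim\mathfrak N\big(0,\ (n/m)(\tfrac14-\hat v)\big),$$

with fresh noise $\xi$. Store the result to accuracy $1/L$ within $[-L,L]$.

Along any sequence for which $\theta$ and $h$ converge, Lindeberg's theorem shows that this variable converges to $\mathfrak N(h_e,b/(4q(e)))$. After multiplication by $4q(e)/b$, the runs of the stage give a vector converging to $\mathfrak N(I_qh/b,I_q/b)$. Formula (9) then supplies the observation required by the stage.

As in Theorem 2.2(ii), the law of the record converges to its law under the simple policy. By compactness, the regret of this part is at most $(\rho+\varepsilon+o(1))n^{1/2}$, uniformly in $\theta$ and $h\in\mathcal C$. Any $o(n)$ plays left over cost $o(n^{1/2})$.

The whole procedure has at most $c_\varepsilon L^5n^{1/2}$ states, which is at most $W_n$ for large $n$. Collecting the costs,

$$\limsup n^{-1/2}R(n,W_n)\le\rho+c\varepsilon+\varepsilon^{-1}e^{-1/(4\varepsilon)}.$$

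Letting $\varepsilon\to0$ completes the proof. ∎

Thus, for minimax regret, the order $n^3$ values of the sufficient statistic in [8] can be reduced to any number growing faster than $n^{1/2}$, with no loss even in the leading constant. Below $n^{1/2}$, and down to any fixed power of $n$, the regret grows as the inverse cube root of the number of states.
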